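# Rigging the Core of P2P Networks Under Greedy Peering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy peering protocol of Kiffer and Rajaraman, each of $n$ nodes repeatedly tries a random peer and drops the out-neighbor that is farthest on average from the $m$ miners. The stable networks they find are built around a core of miners. We ask whether the miners actually win this core, and show that it can instead be awarded in advance.

Assume that there is no inbound cap, that the out-degree $d\ge3$ is fixed, and that $m$ grows faster than every power of $\log n$. Given any topology of maximum degree at most $m^{1/13}$ and any $d-1$ nodes, miners or not, we change the initial peers of an $O(m^{-1/13})$ fraction of the nodes and of the miners. Every node then follows the protocol. With high probability, under any tie-breaking rule, fewer than $d^2$ retained edges end outside the chosen nodes after $2n\ln n$ rounds, and this remains true for $n^{m-O(1)}$ rounds.

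We also show that, for $5d(d+1)<m\le n-d+1$, the worst-case expected time until some miner becomes a hub lies between $n^{m-O(1)}$ and $n^m$. If in addition $m/n^{13/14}\to\infty$, the expected time from a uniformly random topology is $n^{(1-o(1))m}$.

## 1 Introduction

A node in a cryptocurrency network hears about blocks sooner if it keeps its fast peers and replaces its slow ones. Kiffer and Rajaraman [7] study a protocol of this kind, Single-Exploratory-Greedy, in which a peer is judged by its average hop distance to the miners. In their stable topologies, a few miners are adjacent to all other miners. They also prove that when $m\le d$ the miners eventually form a clique. This suggests that greedy peering centralizes a network around the nodes that produce its content.

However, a node sees only how well its peers perform, and a relay that mines nothing can perform very well. This paper considers three questions:

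1. Can nodes that are not miners take the core while everyone follows the protocol?
2. How much of the initial topology must be controlled to decide who takes it?
3. How long must the miners wait to get it back?

### 1.1 Our results

Throughout, $d\ge 3$ is fixed and in-degrees are uncapped. A *hub* is a node to which at least $m-d-1$ miners point.

- **The core can be rigged.** Suppose $m$ grows faster than every power of $\log n$ and the topology has maximum degree at most $m^{1/13}$. Then *a one-time change to a vanishing fraction of the edges hands almost the whole network to any $d-1$ chosen nodes within $2n\ln n$ rounds*, with high probability (Theorem 4.6). Deleting those nodes afterwards leaves fewer than $d^2$ retained edges.
- **Hubs are locked in.** In any topology, a hub loses an incoming edge with probability at most $n^{-m+O(1)}$ per round (Lemma 4.3). For $5d(d+1)<m\le n-d+1$, *the worst-case expected time until a miner is a hub is $n^{m-O(1)}$*, and it never exceeds $n^m$ (Theorem 4.4).
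- **Random starts are slow in expectation.** If also $m/n^{13/14}\to\infty$, this expected time is $n^{(1-o(1))m}$ from a uniformly random topology (Corollary 4.12). The proof uses rare initial topologies and says nothing about the median.

These results hold for every tie-breaking rule. For fixed $m\ge2$ and Last-In-First-Out (LIFO) ties, we also show that the first retained edge between miners can take $\Omega(n^{m-1})$ expected rounds (Proposition 4.5).

## 2 Related Work

The closest work is [7], which introduces the protocol, studies its stable topologies, and proves eventual convergence for small $m$ without stating time bounds. The growth of hubs from a sparse topology is examined there by simulation. We follow that growth rigorously for the seeded topologies of Section 4.2, from logarithmic or small polynomial degrees outside the seed up to complete centralization.

The protocol is modeled on Perigee [10]. Tang et al. [11] study how a single strategic node can use such rules to reduce its own latency. Eclipse attacks [5] aim to occupy the connections of a victim, and Kolyvas and Voulgaris [8] observe that under Perigee an attacker can do so by delivering blocks early. Our chosen nodes have no speed advantage and never deviate from the protocol.

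Holme and Ghoshal [6] simulate agents that compete for closeness centrality. König and Tessone [9] solve a model in which a node links to its most central non-neighbor or drops its least central neighbor. Their graphs have nested neighborhoods, so centrality reduces to degree. Random exploration on a sparse graph has no such property, and this is our main difficulty. Persistent hubs [1, 3] and the influence of a seed [2] have been studied in growing networks, where edges are never deleted.

Our bound on the number of influential nodes adapts the bunches and clusters of Thorup and Zwick [12].

## 3 Model

There are $n$ nodes, and the set $M$ of miners has size $m$. Put $k=d-1$. A *topology* is a directed graph with no loops or antiparallel edges in which every out-degree is $k$. Degrees, adjacency and distances ignore directions. Round $t$ turns a topology $G_{t-1}$ into $G_t$ as follows.

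1. The nodes take turns, in an order fixed before the round. Each adds an edge, its *probe*, to a uniformly random *eligible* node, meaning another node not currently adjacent to it. It adds nothing if no node is eligible. Call the resulting graph $H_t$.
2. Each node $v$ receives the score $s(v)=\sum_{x\in M}\operatorname{dist}(v,x)$, computed in $H_t$. We say that $v$ *beats* $w$ if $s(v)<s(w)$.
3. Each node that probed drops its edge to an out-neighbor of maximum score. Ties are broken by any rule, which may depend on the past.

**Definition 3.1 (Hub).** A node is a *hub* of $G_t$ if at least $m-d-1$ miners point to it. We write $\tau$ for the first $t$ at which some miner is a hub.

A miner adjacent to all other miners is a hub. Thus the miner cores of [7] cannot appear before time $\tau$.

*Conventions.* This is the uncapped protocol of [7] with scores multiplied by $m$. Disconnected pairs are assigned distance $n$, which preserves the triangle inequality. Logarithms are natural, implied constants may depend on $d$, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

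We use two standard facts about a sequence of events revealed one at a time.

- **(T1)** If their conditional probabilities sum to at most $\mu$ along every run, then at least $j$ of them occur with probability at most $(e\mu/j)^j$.
- **(T2)** They all occur with probability at most the largest product of their conditional probabilities along a run.

We also use Hoeffding's inequality. It applies to independent indicators, and to the indicators of empty bins when balls are thrown independently [4].

## 4 Theoretical Analyses

We first show that an existing hub is very hard to displace. We then show how to grow chosen hubs from a small seed, and finally apply both results to random topologies.

### 4.1 How long hubs last

**Lemma 4.1 (Comparison).** *Suppose that $\ell$ miners are within distance 2 of $y$ and strictly closer to $y$ than to $z$, and that fewer than $\ell/5$ miners are strictly closer to $z$ than to $y$. Then $y$ beats $z$.*

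*Proof.* Let $j=\operatorname{dist}(y,z)$. Each of the $\ell$ miners contributes at least $\max\{1,j-4\}\ge j/5$ to $s(z)-s(y)$. Each miner closer to $z$ contributes at least $-j$. ∎

**Lemma 4.2 (Probe Bounds).** *The following hold in every round, conditionally on the past.*

*(a) With probability $1-n^{-\omega(1)}$, no node receives more than $\log n$ probes.*

*(b) Any $j$ given nodes all probe prescribed targets with probability at most $n^{-j+O(1)}$.*

*(c) If $G_{t-1}$ has maximum degree at most $(1-2\eta)n$ for a constant $\eta>0$, then every outcome in which no node receives more than $\log n$ probes has probability $O(n^{-n})$.*

*Proof.* Let $x_u n$ be the number of ineligible nodes at the turn of $u$. Since $H_t$ has at most $dn$ edges, $\sum_u x_u\le 2d+1$. So at most $4d+2$ nodes have $x_u>1/2$.

Node $u$ probes a given node with conditional probability at most $\min\{1,1/((1-x_u)n)\}$. These probabilities sum to $O(1)$, and (T1) gives (a).

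For $x\le1-\eta$ we have $1/(1-x)\le e^{x/\eta}$. Applying this to all nodes gives (c). Applying it with $\eta=1/2$ to the nodes with $x_u\le1/2$ gives (b), by (T2). ∎

Part (c) lets us bound the probability of a bad event in one round, up to a constant factor, as though the probes were independent and uniform on all $n$ nodes.

**Lemma 4.3 (Lock-In).** *Let $p$ be the conditional probability that some edge into $r$ is dropped in round $t$.*

*(a) If $r$ is a hub of $G_{t-1}$, then $p\le n^{-m+O(1)}$.*

*(b) If $m/\log n\to\infty$ and all but at most $m/(12d)$ miners point to $r$ in $G_{t-1}$, then $p=n^{-\omega(1)}$.*

*Proof.* Suppose that all but $g$ miners point to $r$, and that a node with out-neighborhood $Y$ in $H_t$ drops $r$. Then $|Y|=d$, and $r$ beats no $w\in Y$.

At most $g+1$ miners are strictly closer to $w$ than to $r$. By Lemma 4.1, at most $5(g+1)$ of the miners pointing to $r$ are at distance at least 2 from $w$. Hence all but $6g+d+6$ miners point to $w$ in $H_t$. It follows that all but $d(6g+d+6)$ miners have out-neighborhood exactly $Y$. Each of them probed the unique node of $Y$ to which it did not already point.

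In case (a), $g\le d+1$. There are $n^{O(1)}$ choices for $Y$ and the exceptional miners, so Lemma 4.2(b) applies. In case (b), at least $m/2-O(1)$ miners probe $Y$, so Lemma 4.2(a) applies. ∎

**Theorem 4.4 (Worst-Case Time to a Miner Hub).** *Let $5d(d+1)<m\le n-d+1$. Then $\mathbb E\tau\le n^m$ from every topology, and $\mathbb E\tau\ge n^{m-O(1)}$ from some topology.*

*Proof.* For the lower bound, take a regular tournament on $2k+1$ nodes that contains a set $R$ of $k$ non-miners. Let all other nodes point to $R$. Every node of $R$ is a hub. Until an edge into $R$ is dropped, at most $k^2$ edges of miners end outside $R$, so no miner is a hub. Now apply Lemma 4.3(a).

For the upper bound, we show that every round ends with a miner hub with probability at least $n^{-m}$. Let $v$ be a miner with the most miner in-neighbors. At each miner's turn, prescribe the probe $v$ if it is eligible. Otherwise prescribe an eligible node, if there is one, that has so far received the fewest probes from miners. All prescriptions are followed with probability at least $n^{-m}$.

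A miner with at least $n/2$ eligible nodes can find one that has received at most one such probe. At most $4d+2$ miners have fewer eligible nodes. So no node other than $v$ receives more than $4d+4$ probes from miners.

In $H_t$, the miner $v$ is adjacent to all other miners and has the least possible score, $m-1$. It is a hub of $G_t$ unless an edge into it is dropped. Such a drop requires $k$ other nodes of score $m-1$. These are miners adjacent to all other miners, so each had at least $m-5d-5$ miner in-neighbors in $G_{t-1}$, as did $v$. This is impossible, because $d(m-5d-5)>km$. ∎

The wait can be long even for $m\le d$, where [7] proves convergence.

**Proposition 4.5 (Slow Convergence for Fixed $m$).** *For fixed $m\ge2$ and LIFO ties, there is a topology from which the first retained edge between miners takes $\Omega(n^{m-1})$ expected rounds.*

*Proof.* Use the topology above, with no miner in the tournament. The nodes of $R$ have score $m$. Under LIFO, a node pointing to $R$ drops its probe unless the probed node is a miner adjacent to all other miners. The first such miner requires $m-1$ probes between miners in one round. Until then miners have degree $O(1)$ in $G_t$, so by Lemma 4.2(a) this has probability $O(n^{-(m-1)})$ per round. ∎

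### 4.2 Capturing the core

**Theorem 4.6 (Capture).** *There is a constant $c=c(d)$ with the following property. Let $m\le n$ grow faster than every power of $\log n$. Let $G$ be a topology of maximum degree at most $m^{1/13}$, and let $R$ be any set of $d-1$ nodes. One can redirect out-edges of $O(n/m^{1/13})$ nodes, only $O(m^{12/13})$ of them miners, so that with high probability the protocol started from the resulting topology satisfies:*

*(i) For $2n\ln n\le t\le n^{m-c}$, every node of $R$ is a hub of $G_t$, and fewer than $d^2$ edges of $G_t$ end outside $R$.*

*(ii) For $t\le n^{m-c}$, no node outside $R$ is a hub of $G_t$.*

The proof cannot rely on $R$ keeping a large relative lead in degree. Other nodes may collect probes as fast as $R$ does, and the lead soon becomes a vanishing fraction of the degrees involved.

Instead, we show that the nodes pointing to all of $R$ become the preferred peers of everyone else. This puts almost the whole network within distance 2 of each node of $R$, after which a small lead suffices. The nodes of $R$ also explore, and their own edges could promote competitors. We prevent this by giving them out-neighbors that they will keep.

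#### 4.2.1 The seeded topology

Let
$$\lambda=\lfloor m^{1/13}\rfloor,\qquad W=\lceil\lambda\log^2 n\rceil,\qquad T=\lceil n\ln(24d)\rceil .$$
Call the nodes of $R$ *roots*. Choose a set $Q$ of $k+1$ further nodes, the *anchors*, and put $K=R\cup Q$.

Choose disjoint sets $S_a$, for $a\in K$, of miners that are neither in $K$ nor adjacent to $K$. Their sizes are $\lambda^{12}$ for roots and $\lambda^{10}$ for anchors. Choose a set $F_0$ of $\lceil n/\lambda\rceil$ further nodes outside $K$. It contains all outside neighbors of $K$ and is otherwise filled with non-miners as far as possible. We obtain $G_0$ by four changes:

- The out-edges of $K$ become a regular tournament on $K$.
- Each node of $F_0$ points to all $k$ roots.
- For each root $r$, each node of $S_r$ redirects one edge to $r$.
- For each anchor $a$, each node of $S_a$ redirects one edge to $a$ and one to a root.

These changes meet the budget of the theorem. The set $K$ is now a clique, no other edges enter it, and all degrees outside it are at most $\lambda$.

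We classify the nodes of a topology as follows. During round $t$, these terms refer to $G_{t-1}$.

- A node outside $K$ is *loyal* if its out-neighborhood is $R$, and *ordinary* otherwise. We write $F$ for the set of loyal nodes.
- A node is *stray* if it points to an ordinary node.
- A node is *heavy* if at least $\lambda^9$ miners point to it. There are $O(\lambda^4)$ heavy nodes.

Three more terms depend on the probes of round $t$.

- A node is *boosted* if a probe, in either direction, joins it to a heavy node.
- A *rival* is an ordinary node that is not beaten by every node of $K\cup F$.
- Let $H^\circ=H_t-K$, with distance $\operatorname{dist}^\circ$ (infinite between components). For a miner $x\notin K$, let $Z_x$ consist of the nodes $z$ in its component with $\operatorname{dist}^\circ(z,x)\le\operatorname{dist}^\circ(F,x)+1$. A node is *influential* if it lies in $Z_x$ for at least $\lambda^{10}/10$ miners $x$.

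#### 4.2.2 Typical runs

We generate each probe by drawing an independent *first choice*, uniform on all $n$ nodes. The node probes its first choice if that is eligible, and a uniformly random eligible node otherwise.

Let $P_t(v)$ be the set of nodes that point to $v$ in $G_0$ or have first choice $v$ in one of the first $t$ rounds. Put $P_t(Y)=\bigcup_{v\in Y}P_t(v)$. Then
$$\mathbb E\,|M\setminus P_t(Y)|=(1-|Y|/n)^t\,|M\setminus P_0(Y)|. \tag{1}$$
For $t\le T$ and $|Y|\le 2d$, the factor $(1-|Y|/n)^t$ is bounded below by a positive constant. Finally, put $\phi(x)=(1-x)e^{-x}$, which is decreasing and 2-Lipschitz on $[0,1]$.

**Lemma 4.7 (Typical Runs).** *With high probability, the following hold throughout the first $T$ rounds.*

- **(E1)** *No node receives more than $\log n$ probes in one round.*
- **(E2)** *For each $v$, at most $\log n$ probes into $v$ in total are not first choices. At most $\log n$ first choices of $v$ are ineligible because $v$ probed the chooser earlier in that round.*
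- **(E3)** *If $|Y|\le2d$ and $E$ is a Boolean combination of the sets $P_t(v)$, $v\in Y$, then $|E\cap M|$ and $|E|$ are within $\sqrt m\log n$ and $\sqrt n\log n$ of their respective means.*
- **(E4)** *The probes of one round join no node to three heavy nodes, and no heavy node to two.*
- **(E5)** *For each node $u$ and any $W$ consecutive rounds, there are at most three of them in which $u$ is not heavy and has a boosted out-neighbor in $H_t$. If at least $n/(2\lambda)$ loyal nodes are eligible for $u$ in each of these rounds, then $u$ probes a loyal node in at least $k+7$ of them.*
- **(E6)** *Let $A$ be the in-neighborhood of a node in $G_{t-1}$, let $|Y|\le2d$, and put $U=M\setminus(A\cup P_{t-1}(Y))$. The number of nodes of $U$ joined to $A$ by no probe of round $t$ is $\phi(|A|/n)|U|\pm O(\sqrt m\log n)$.*
- **(E7)** *In each round $t\le2W$ with $|F|\ge n/(2\lambda)$, there are $\tilde O(\lambda^7)$ influential nodes, and no node of $K$ probes one.*

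We will often use one consequence of (E1). In the union of all graphs of the first $3W$ rounds, every degree outside $K$ is at most
$$\Delta:=\lambda+3W(1+\log n)=\tilde O(\lambda).$$

*Proof.* (E1) is Lemma 4.2(a). (E3) is Hoeffding's inequality with a union bound, since different nodes make independent first choices.

*(E2).* Put $\eta=1/(100d)$, and stop at the first turn with $x_u>1-\eta$. Before then, $u$ probes $v$ after an ineligible first choice with probability at most $x_u/(\eta n)$. These probabilities sum to $O(1)$ over $T$ rounds. The second kind of event has probability at most $1/n$ per round. So (T1) gives (E2) up to the stopping time.

Until that time, $\deg_{G_t}(v)\le|P_t(v)|+\log n+k$, which is at most $(1-2\eta)n$ by (E3). Together with (E1), this shows that we never stop. By Lemma 4.2(c), we may now treat the probes within any one round as independent and uniform.

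*(E4).* Both failure probabilities, summed over all nodes and rounds, are $O(T\lambda^{12}/n^2)=o(1)$, since $\lambda^{13}\le n$.

*(E5).* A node that is not heavy has a boosted out-neighbor with probability $O(\lambda^4/n)$ per round. By (T1) and a union bound, the first claim fails with probability $O(n^2(W\lambda^4/n)^4)=o(1)$. The second follows by comparison with a binomial variable of mean $W/(2\lambda)\ge\frac12\log^2n$.

*(E6).* Reveal the probes of $A$, and then those of the nodes of $U$ that were missed. A node of $U$ is missed with probability $(1-1/n)^{|A|}$, and its own probe avoids $A$ with probability $1-|A|/n$. Apply Hoeffding's inequality at both stages.

*(E7).* Fix $x$, and delete the probes made by loyal nodes from $H^\circ$. In the remaining graph, let $B$ be the smallest ball around $x$ with at least $W$ nodes, or the whole component if there is no such ball. Then $|B|\le(\Delta+1)W$, and $B$ is independent of the deleted probes. If $|B|\ge W$, some loyal node probes $B$ except with probability $e^{-(\log^2n)/2}$. In that event, $\operatorname{dist}^\circ(F,x)$ exceeds the radius of $B$ by at most one.

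A node strictly closer to $x$ than $F$ is, in $H^\circ$, has a shortest path to $x$ that avoids $F$. In either case it therefore lies in $B$. So $Z_x$ lies within two steps of $B$, and $|Z_x|=\tilde O(\lambda^4)$. Double counting gives $\tilde O(m\lambda^4/\lambda^{10})=\tilde O(\lambda^7)$ influential nodes.

The set of influential nodes does not depend on the probes of $K$. One of those probes hits it during the first $2W$ rounds with probability $\tilde O(W\lambda^7/n)=o(1)$. ∎

Until Section 4.2.5 we fix a run satisfying (E1)–(E7). The arguments are deterministic.

#### 4.2.3 The first rounds

Let $X$ be the set of nodes outside $K$ that drop an edge into $K$ during the first $2W$ rounds.

**Lemma 4.8 (Opening).** *During the first $2W$ rounds, the nodes of $K$ keep their initial out-edges, and only $O(\lambda^{10})$ nodes are ever rivals. Moreover, $|X|=\tilde O(\lambda^8)$.*

*Proof.* We show by induction that in each round $K$ keeps its edges and only $\tilde O(\lambda^7)$ nodes join $X$. The induction hypothesis gives $|F|\ge0.9n/\lambda$, so (E7) applies. Let $z\notin K$ be a node that is not influential.

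*Every $a\in K$ beats $z$.* At least $\lambda^{10}/2$ miners of $S_a$ still point to $a$ and are at distance at least 2 from $z$. Suppose a miner $x$ is strictly closer to $z$ than to $a$. Since $K$ is a clique, $\operatorname{dist}(z,x)\le\operatorname{dist}(K,x)$. A shortest path from $z$ to $x$ therefore avoids $K$. Its length is at most $\operatorname{dist}^\circ(F,x)+1$, so $z\in Z_x$. There are fewer than $\lambda^{10}/10$ such miners, and Lemma 4.1 applies.

By (E7), each node of $K$ now drops its probe. A node outside $K$ can drop an edge into $K$ only if it probed a node that is influential or in $K$. By (E1) there are $\tilde O(\lambda^7)$ such probes, which completes the induction.

Now suppose also that $z$ is ordinary, has no neighbor in $Q$, and is joined to $K$ by no probe. Then $z$ is not adjacent to some root $r$.

*Every loyal $f$ beats $z$.* At least $\lambda^{12}/2$ miners of $S_r$ have $r$ as their only neighbor in $K$ and are not within two steps of $z$ in $H^\circ$. They are within distance 2 of $f$ and at distance at least 3 from $z$.

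If $x$ is strictly closer to $z$ than to $f$, then $\operatorname{dist}(z,x)\le\operatorname{dist}(R,x)$. A path from $z$ through a root has length at least $1+\operatorname{dist}(R,x)$. A path through an anchor $a$ has length at least $2+\operatorname{dist}(a,x)\ge1+\operatorname{dist}(R,x)$. So a shortest path avoids $K$, and again $z\in Z_x$. Lemma 4.1 applies.

Thus every rival is influential, belongs to $S_a$ for an anchor $a$, or is joined to $K$ by a probe of these rounds. The total is $O(\lambda^{10})$. ∎

#### 4.2.4 Maintaining the ranking

Call round $t$ *good* if both of the following hold.

- **(G1)** If $t>W$, every rival is boosted.
- **(G2)** If $t>2W$, every root beats every non-root, and every anchor beats every node outside $K$.

The first $W$ rounds are trivially good. We show that good rounds keep the topology orderly, and that an orderly topology makes the next round good. The implied constants below do not depend on $t$.

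**Lemma 4.9 (Few Strays).** *Let $W\le t\le T$, and suppose rounds $1,\dots,t$ are good. In $G_t$, the nodes of $K$ have their initial out-edges and ordinary nodes have degree at most $\Delta$. The number of strays is $\tilde O(\lambda^{11})$, and it is $\tilde O(\lambda^9)$ if $t\ge2W$.*

*Proof.* By Lemma 4.8 and (G2), $K$ keeps its edges. Also, only nodes of $X$ cease to be loyal, and only in the first $2W$ rounds. Loyal nodes point only to roots, so a node $u\notin K$ is adjacent to at most $k+\log n$ of them at its turn. By (E5), $u$ probes a loyal node at least $k+7$ times in any $W$ consecutive rounds.

Let $b_j(u)\le k$ be the number of ordinary out-neighbors of $u$ in $G_j$. Consider a round in which no out-neighbor of $u$, including its probe, ceases to be loyal. Then $b(u)$ rises by at most one. If none of these out-neighbors is a rival, $u$ drops an ordinary node whenever it has one. In that case $b(u)$ does not rise, and it falls if it was positive and the probe was loyal.

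During the first $2W$ rounds, all but $O(\lambda^{10}\Delta)$ nodes never point to a member of $X$ or to a node that is a rival in one of those rounds. Such nodes have $b_t(u)=0$ for $W\le t\le2W$. This gives the first bound on strays. The degree bound holds for $t\le3W$ by (E1).

For $t\ge2W$ we use induction on $t$. Let $X'$ be the set of nodes that point to $X$ at some moment of the first $2W$ rounds, so $|X'|=\tilde O(\lambda^9)$. Take $u\notin K$, and assume that $u\notin X'$ or $t\ge3W$. We claim that
$$b_j(u)=0\quad\text{for some } j\in[t-W,t]. \tag{2}$$
Otherwise $u$ is ordinary throughout this interval. By the degree bound at earlier times, it is not heavy. By (G1) and (E5), it has a rival out-neighbor in at most three of these $W$ rounds. So $b(u)$ rises at most three times and falls at least $k+4$ times, which is impossible.

By (2), a stray outside $X'$ probed a rival during the last $W$ rounds. Each round has $\tilde O(\lambda^4)$ boosted nodes, so (E1) allows only $\tilde O(\lambda^5)$ such strays.

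Finally, if $t>3W$, an ordinary node of $G_t$ was ordinary throughout $[t-W,t]$. By (2), all its in-neighbors probed it during that interval. Its degree is at most $k+W\log n\le\Delta$. ∎

Write $A_t(v)$ for the in-neighborhood of $v$ in $G_t$, and extend this notation to sets by taking unions. For an anchor $a$, let $D_t(a)$ be the set of nodes that lie in $P_t(v)$ for fewer than $k$ nodes $v\in K\setminus\{a\}$.

**Lemma 4.10 (Followers).** *Under the hypotheses of Lemma 4.9, each of the following inclusions holds with $\tilde O(\lambda^8)$ exceptions, for every node $v$, root $r$, anchor $a$ and node $w\notin K$:*
$$A_t(v)\subseteq P_t(v),\qquad P_t(r)\subseteq A_t(r),\qquad P_t(K)\subseteq A_t(K),$$
$$P_t(a)\cap D_t(a)\subseteq A_t(a),\qquad A_t(w)\subseteq D_t(a).$$

*Proof.* The first inclusion follows from (E2). For the others, discard $K$, $X$, and the $O(\log n)$ nodes involved in the exceptions of (E2) for targets in $K$. A remaining node $u$ lies in $P_t(v)$, for $v\in K$, exactly when it has pointed to $v$ at some moment. Say that $u$ has then *met* $v$.

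By (G2), $u$ drops an edge into $K$ only when all $d$ of its out-neighbors are in $K$, and it then drops an anchor. So it keeps every root it has met. It keeps all the nodes of $K$ it has met as long as there are at most $k$ of them. Once it has met $k$, all its retained edges end in $K$. The inclusions follow. ∎

**Lemma 4.11 (Ranking).** *If $W<t\le T$ and rounds $1,\dots,t-1$ are good, then round $t$ is good.*

*Proof.* Write $A,P,D$ for $A_{t-1},P_{t-1},D_{t-1}$, and put $q_i=(1-i/n)^{t-1}$. Let $\beta$ be the number of strays. Let $B_i(v)$ be the set of miners within distance $i$ of $v$ in $H_t$, and define
$$\Phi(v)=|B_1(v)|+|B_2(v)|.$$

**Step 1: scores reduce to $\Phi$.** We claim that
$$y\in K\cup F\ \text{ beats } z\quad\text{whenever}\quad\Phi(y)-\Phi(z)>9\beta+1. \tag{3}$$
A node that is not stray is within distance 2 of every root, and hence within distance 3 of $y$. Let $j=\operatorname{dist}(y,z)$.

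If $j\ge7$, then $s(z)-s(y)\ge(m-\beta)(j-6)-\beta j>0$, because $\beta=o(m)$. If $j\le6$, use the identity
$$\sum_{x\in M}\min\{3,\operatorname{dist}(v,x)\}=3m-\Phi(v)-\mathbf 1_{v\in M}.$$
Truncating both distances at 3 cannot increase $\operatorname{dist}(z,x)-\operatorname{dist}(y,x)$ unless $x$ is stray, and then increases it by at most 9. This proves (3).

**Step 2: rivals are boosted.** Let $z$ be ordinary and not boosted, and let $Y$ be its out-neighborhood in $G_{t-1}$. Its in-neighbors there are stray, hence ordinary, so they and $z$ have degree at most $\Delta$. Its $O(\log n)$ neighbors by probes are not heavy. By Lemma 4.10,
$$\Phi(z)\le|M\cap P(Y)|+\tilde O(\lambda^9).$$
Every $y\in K\cup F$ is equal or adjacent to each root, so $\Phi(y)\ge|M\cap P(R)|-\tilde O(\lambda^8)$.

The set $Y$ omits some root $r$. By the construction of $G_0$, we have $P_0(Y)\subseteq P_0(R)\setminus S_r$ with $O(\lambda)$ exceptions. Since $|Y|=|R|=k$, equation (1) and (E3) give
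$$\Phi(y)-\Phi(z)\ge q_k\lambda^{12}-\tilde O(\lambda^9).$$
As $\beta=\tilde O(\lambda^{11})$, (3) proves (G1).

From now on assume $t>2W$, so that $\beta=\tilde O(\lambda^9)$.

**Step 3: roots beat non-roots.** For a root $r$ we have $|B_2(r)|\ge m-\beta$. Initially, at least $\lambda^{12}$ miners point to $r$, and only $O(\lambda^{10})$ point to a non-root $z$. Lemma 4.10, (1) and (E3) give $|B_1(r)|-|B_1(z)|=\Omega(\lambda^{12})$. Now apply (3).

**Step 4: anchors lead at distance 1.** Fix an anchor $a$ and a node $w\notin K$. Before conditioning on the run, a node outside $P_0(a)\cup P_0(w)$ is equally likely to lie in $P(a)\cap D(a)$ and in $P(w)\cap D(a)$. To see this, exchange $a$ and $w$ in its first choices.

For a node of $S_a\setminus P_0(w)$, the former probability exceeds the latter by at least $q_{2k+1}$. Indeed, the node starts with one root, and $1<k$. So it lies in $D(a)\setminus P(w)$ whenever its first choices avoid $(K\setminus\{a\})\cup\{w\}$.

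Since $|P_0(w)|\le\lambda$, Lemma 4.10 and (E3) give
$$|B_1(a)|-|B_1(w)|=\Omega(\lambda^{10}),\qquad |A(a)|\ge|A(w)|-\tilde O(\sqrt n+\lambda^8). \tag{4}$$

**Step 5: anchors lose little at distance 2.** Let $m_0=|M\setminus P_0(K)|$. A miner outside $B_2(a)$ does not point to $K$ and is joined to $A(a)$ by no probe. By Lemma 4.10, (E3) and (E6),
$$m-|B_2(a)|\le\phi(|A(a)|/n)\,q_{2k+1}m_0+\tilde O(\lambda^8). \tag{5}$$

For $w$, let $Y$ consist of its out-neighbors in $G_{t-1}$, together with the heavy nodes among $w$ and its neighbors by probes. By (E4), $|Y|\le k+2\le2k+1$. Put $U=M\setminus(A(w)\cup P(Y))$.

We have $P_0(Y)\subseteq P_0(K)$ with $O(\lambda)$ exceptions. Also, either $w\in Y$ or fewer than $\lambda^9$ miners point to $w$. Hence
$$|U|\ge q_{2k+1}m_0-\tilde O(\lambda^9).$$

Suppose that $x\in U\cap B_2(w)$ is joined to $A(w)$ by no probe. One of three cases holds.

1. *The miner $x$ is equal or adjacent to a node of $Y$.* Since $x\notin P(Y)$, there are $\tilde O(\lambda^8)$ possibilities.
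2. *It is equal or adjacent to a non-heavy node among $w$ and its neighbors by probes.* There are $\tilde O(\lambda^9)$ possibilities.
3. *An edge of $G_{t-1}$ joins it to some $v\in A(w)$.* The node $v$ is ordinary, since it points outside $K$. If $x$ is also ordinary, the tail of this edge is stray, leaving $O(\beta)$ possibilities. Otherwise $x\in K\cup F$. If $w$ is loyal, then $R\subseteq Y$, so $x\notin P(R)$ leaves $\tilde O(\lambda^8)$ possibilities. If $w$ is ordinary, there are at most $\Delta^2$.

Therefore (E6) gives
$$m-|B_2(w)|\ge\phi(|A(w)|/n)\,q_{2k+1}m_0-\tilde O(\lambda^9). \tag{6}$$
Recall that $\phi$ is decreasing and Lipschitz, and note that $m/\sqrt n\le\sqrt m$. Then (4), (5) and (6) imply $|B_2(a)|\ge|B_2(w)|-\tilde O(\lambda^9)$. With the first part of (4), we get $\Phi(a)-\Phi(w)=\Omega(\lambda^{10})$. By (3), $a$ beats $w$, which proves (G2). ∎

#### 4.2.5 Completing the capture

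*Proof of Theorem 4.6.* By Lemmas 4.7 and 4.11, with high probability all of the first $T$ rounds are good. By Lemma 4.10, (1) and (E3), all but
$$m/(24d)+o(m)\le m/(12d)$$
miners point to any given root in $G_T$. By Lemma 4.3(b), with high probability no edge into $R$ is dropped between rounds $T$ and $2n\ln n$.

Fix a root $r$. For $t\ge T$, let $N_t$ be the number of other nodes not pointing to $r$, minus $d$. Set $N_t=0$ if this quantity is negative, or if an edge into $R$ has been dropped since round $T$.

In the next round, at least $N_t$ nodes find $r$ eligible at their turn, since $r$ has at most $d$ out-neighbors. Each of the first $N_t$ of them probes $r$ with conditional probability at least $1/n$. Hence $\mathbb E N_{t+1}\le(1-1/n)\,\mathbb E N_t$, and $\mathbb E N_t=O(1/n)$ at $t=\lfloor2n\ln n\rfloor$.

So with high probability every root then has in-degree at least $n-d-1$. In particular it is a hub, and at most $kn-k(n-d-1)=d^2-1$ edges end outside $R$. For a large enough constant $c$, Lemma 4.3(a) shows that with high probability no edge into $R$ is dropped from then until round $n^{m-c}$. This proves (i).

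For (ii), consider a non-root. Up to round $T$, (1), (E2) and (E3) show that $\Omega(m)$ miners do not point to it. After round $T$, at most $km/(12d)<m/12$ edges of miners end outside $R$. In neither period is it a hub. ∎

### 4.3 Random initial topologies

**Corollary 4.12 (Expected Time from a Random Start).** *Suppose $m\le n-d+1$ and $m/n^{13/14}\to\infty$. If $G_0$ is uniform among all topologies, then $\mathbb E\tau=n^{(1-o(1))m}$.*

*Proof.* The upper bound is Theorem 4.4. For the lower bound, fix a set $R$ of $k$ non-miners.

If the $k$ out-neighbors of each node are chosen independently, there are no antiparallel edges with probability bounded away from zero, and the maximum degree is at most $\log n$ with high probability. So almost all topologies satisfy the hypothesis of Theorem 4.6.

That theorem maps each of them to a seeded topology by changing $O(n/\lambda)$ out-neighborhoods. Each image has at most $n^{O(n/\lambda)}$ preimages. A uniform topology is therefore an image with probability at least $n^{-O(n/\lambda)}$. From an image, $\tau>n^{m-c}$ with high probability. The assumption on $m$ gives $n/\lambda=o(m)$. ∎

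## 5 Discussion

Stable topologies describe where greedy peering may end, but they need not describe anything observed in polynomial time. In the range of Theorem 4.6, a slight bias in the initial peers can decide the core in $O(n\log n)$ rounds. The miners then wait $n^{m-O(1)}$ rounds for a hub of their own. Checking that nodes follow the protocol would not reveal the manipulation, because all of them do.

Our construction needs control over the initial peers of some miners, and we have not optimized the exponent $1/13$. When $m$ is much smaller than $n^{13/14}$, redirecting every miner changes fewer edges in total. In that range, the content of the theorem is that only a vanishing fraction of the miners need be touched. The analysis also requires that in-degrees be uncapped.

Two questions remain open. The first is whether a seed of $n^{o(1)}$ edges can suffice when $m=\Theta(n)$. The second is who takes the core in a typical run from a random topology, with no seed at all.
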